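\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{\bf Monotone Versions of the Gaussian Product Inequality: Classification in Dimension Three and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a centered Gaussian vector $(X_1,\ldots,X_d)$ with correlation matrix $R$ and positive exponents $\alpha_j$, let $M_\alpha(R)=\E[\prod_j|X_j|^{\alpha_j}]/\prod_j\E[|X_j|^{\alpha_j}]$. The Gaussian product inequality says that $M_\alpha(R)\ge1$. For $d=2$, Hu, Zhao and Zhou made it quantitative by means of a positive lower bound for the derivative of $m(t)=M_\alpha((1-t)I+tR)$. We show that this derivative bound has no analogue for $d\ge3$, whatever the positive exponents, and we ask when $m$ is at least nondecreasing for every $R$. For $d=3$ this holds if and only if the three exponents are equal or two of them equal $2$. For $d\ge4$ and exponents that are not all equal, it holds if and only if all but one of them equal $2$. The case $d\ge4$ with equal exponents other than $2$ is left open. Monotonicity can fail by a wide margin. For suitable even exponents in dimension three, $m(t)$ exceeds $m(1)^{2-t-\varepsilon}$ with $m(1)$ arbitrarily large. If the dimension and the exponents are both free, then constant multiples of $m$ approximate every positive continuous function on $[\varepsilon,1]$.
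\end{abstract}

\noindent {\it MSC:} Primary 60E15; secondary 62H20

\noindent {\it Keywords:} Gaussian product inequality, Gaussian interpolation, Monotonicity, Absolute moment.

\section{Introduction}

The Gaussian product inequality (GPI) compares a centered Gaussian vector $(X_1,\ldots,X_d)$ with a vector that has the same marginals and independent coordinates:
\begin{equation}\label{gpi}
\E\left[\prod_{j=1}^d|X_j|^{\alpha_j}\right]\ge\prod_{j=1}^d\E\left[|X_j|^{\alpha_j}\right],\qquad \alpha=(\alpha_1,\ldots,\alpha_d)\in(0,\infty)^d .
\end{equation}
Frenkel \cite{F08} proved it when all the exponents are $2$ and conjectured it for equal even exponents. The general form was proposed by Li and Wei \cite{LW12}. Lan, Hu and Sun \cite{LHS20} obtained the three-dimensional case
\begin{equation}\label{lhs}
\alpha=(2m_1,2m_2,2m_2),\qquad m_1,m_2\in\mathbb N,
\end{equation}
and Herry, Malicet and Poly \cite{HMP22} treated all even triples. In 2026, Ouimet and Greaves \cite{OG26} proved \eqref{gpi} in full by a change of variables and Jensen's inequality. Mart\'inez and Ortega-Moreno \cite{MO26} extended that proof to a larger class of functions.

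These results compare the two ends of a natural path. Let $R=(\rho_{ij})$ be the correlation matrix, let $M_\alpha(R)$ be the left side of \eqref{gpi} divided by the right side, and put
\begin{equation}\label{path}
R_t=(1-t)I+tR,\qquad m(t)=M_\alpha(R_t),\qquad 0\le t\le1 .
\end{equation}
Lowering $t$ mixes independent noise into each coordinate, and the GPI reads $m(1)\ge m(0)=1$. Many Gaussian inequalities are proved by showing monotonicity along such a path. A prominent example is Royen's proof \cite{R14} of the Gaussian correlation inequality. For the GPI, Malicet, Nourdin, Peccati and Poly \cite[Theorem 3.1]{MNPP16} showed that $m$ is nondecreasing in every dimension when all the exponents are $2$.

For $d=2$, Hu, Zhao and Zhou \cite{HZZ22} derived quantitative versions of the GPI from the identity
\[
m(t)-1=\frac{\alpha_1\alpha_2}{2}\int_0^{t^2\rho_{12}^2}{}_2F_1\left(1-\frac{\alpha_1}2,1-\frac{\alpha_2}2;\frac32;h\right)dh .
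\]
For positive exponents they bound the integrand below by a positive constant. So their argument proves the case $d=2$ of
\begin{equation}\label{diff}
m'(t)\ge c(\alpha)\,t\sum_{i<j}\rho_{ij}^2,\qquad 0<t<1,
\end{equation}
with $c(\alpha)>0$. They asked for a quantitative GPI in the three-dimensional case \eqref{lhs}.

In this note we determine how far \eqref{diff} extends. For $d\ge3$ there is no positive exponent vector for which it holds with $c(\alpha)>0$, and for most exponent vectors it fails even with $c(\alpha)=0$. We list the exceptions completely for $d=3$, and for $d\ge4$ when the exponents are not all equal. We also give examples, with large even exponents and arbitrarily small correlations, in which $m$ drops by an arbitrarily large factor or follows a prescribed shape. These results concern the path \eqref{path}. They do not rule out lower bounds for $m(1)-1$ obtained by other methods.

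Section 2 contains the statements, Section 3 the proofs, and Section 4 an explicit example and the remaining questions.

\section{Main results}

All Gaussian variables below are centered and have variance one, unless another covariance is specified. Correlation matrices may be singular. We call $\alpha\in(0,\infty)^d$ {\it monotone} if the function $m$ in \eqref{path} is nondecreasing on $[0,1]$ for every $d\times d$ correlation matrix $R$.

\begin{thm}\label{th1}
Let $d\ge3$ and $\alpha\in(0,\infty)^d$.

(i) If $\alpha$ is monotone, then all the $\alpha_j$ are equal, or at most one of them differs from $2$.

(ii) If at most one of the $\alpha_j$ differs from $2$, then $\alpha$ is monotone.

(iii) If $d=3$ and $\alpha_1=\alpha_2=\alpha_3$, then $\alpha$ is monotone.

(iv) There is a correlation matrix $R\ne I$ such that $m'(t)\to0$ as $t\uparrow1$. Hence no constant $c(\alpha)>0$ makes \eqref{diff} true for all $R$.
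\end{thm}

The next theorem shows that the loss of monotonicity is unbounded within the family \eqref{lhs}.

\begin{thm}\label{th2}
Let $t,\varepsilon\in(0,1)$. There are an even integer $b$ and a nonsingular $3\times3$ correlation matrix $R$, with $|\rho_{ij}|<\varepsilon$ for $i\ne j$, such that for $\alpha=(b,b,2)$,
\[
M_\alpha(R)>\frac1\varepsilon\qquad\mbox{and}\qquad M_\alpha(R_t)>M_\alpha(R)^{2-t-\varepsilon}.
\]
\end{thm}

When the dimension may grow, the shape of $m$ away from $t=0$ is arbitrary.

\begin{thm}\label{th3}
Let $\varepsilon\in(0,1)$ and let $H:[\varepsilon,1]\to(0,\infty)$ be continuous. There are a dimension $d$, an even integer $b$, a vector $\alpha\in\{2,b\}^d$, a nonsingular correlation matrix $R$ with $\|R-I\|<\varepsilon$ in operator norm, and a constant $c>0$, such that
\[
\sup_{\varepsilon\le t\le1}\left|c\,M_\alpha(R_t)-H(t)\right|<\varepsilon .
\]
\end{thm}

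We record two consequences. The first follows from Theorem \ref{th1}. For the second, apply Theorem \ref{th3} with $\varepsilon=1/2$ and $H(t)=2-\cos(4\pi kt)$.

\begin{cor}
A triple of positive exponents is monotone if and only if it is a permutation of $(a,a,a)$ or $(a,2,2)$ for some $a>0$. In particular, the triple \eqref{lhs} is monotone if and only if $m_1=m_2$ or $m_2=1$.
\end{cor}

\begin{cor}
For each $k\in\mathbb N$ there are a dimension, even exponents and a nonsingular $R$ for which $m$ has at least $k$ local maxima in $(0,1)$.
\end{cor}

\section{Proofs}

We begin with a formula for $m'$. Let $\Pi(x)=\prod_k|x_k|^{\alpha_k}$, and let $\mathcal R$ be the set of correlation matrices with $|\rho_{ij}|<1$ for all $i\ne j$. For $R\in\mathcal R$ and $X\sim N(0,R)$, put
\[
D(R)=\sum_{i<j}\alpha_i\alpha_j\rho_{ij}\,\E\left[\frac{\Pi(X)}{X_iX_j}\right].
\]

\begin{lem}\label{der}
Each expectation in $D$ is finite and continuous on $\mathcal R$. For every correlation matrix $R$ and $0<t<1$,
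\begin{equation}\label{mprime}
t\,m'(t)\prod_k\E[|X_k|^{\alpha_k}]=D(R_t).
\end{equation}
Consequently, $\alpha$ is monotone if and only if $D\ge0$ on $\mathcal R$.
\end{lem}

\pf Choose $p>1$ with $p^2(\alpha_k-1)>-1$ for all $k$. Locally uniformly on $\mathcal R$, the density of $(X_i,X_j)$ is at most a multiple of a fixed Gaussian density. So $|X_i|^{\alpha_i-1}|X_j|^{\alpha_j-1}$ is locally bounded in $L^{p^2}$, and by H\"older's inequality $\Pi(X)/(X_iX_j)$ is locally bounded in $L^p$. Writing $X=R^{1/2}Z$ with $Z$ standard Gaussian, we get continuity from uniform integrability.

A nonsingular Gaussian density $\varphi$ satisfies $\partial\varphi/\partial\rho_{ij}=\partial^2\varphi/\partial x_i\partial x_j$ for $i<j$ (Plackett \cite{P54}). Since $|x|^{\alpha_k}$ is locally absolutely continuous, one integration by parts in $x_i$ and one in $x_j$ give \eqref{mprime}. The last assertion follows because $m$ is continuous on $[0,1]$, and $D(R_t)\to D(R)$ as $t\uparrow1$ for $R\in\mathcal R$. \eop

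\subsection{Proof of Theorem \ref{th1} (i) and (iv)}

Assume first that $d=3$, and put $A=\alpha_1+\alpha_2+\alpha_3$.

\medskip
\noindent{\bf Step 1: matrices of rank two.}
Let $\beta_1,\beta_2,\beta_3>0$ have sum $\pi$, and put $\theta_1=0$, $\theta_2=\beta_3$, $\theta_3=\pi-\beta_2$. Let $(r,\theta)$ be the polar coordinates of a standard Gaussian vector in the plane, and let $X_i=r\sin(\theta-\theta_i)$. Then $\rho_{ij}=\cos(\theta_i-\theta_j)$, so $R\in\mathcal R$. Define
\[
f(\theta)=\prod_{i=1}^3|\sin(\theta-\theta_i)|^{\alpha_i},\qquad c_i=\cot(\theta-\theta_i),\qquad J_i=\int_0^\pi c_if\,d\theta .
\]
The integrals converge absolutely, and $\sum_i\alpha_iJ_i=\int_0^\pi f'\,d\theta=0$. From
\[
\frac{\cos(\theta_i-\theta_j)}{\sin(\theta-\theta_i)\sin(\theta-\theta_j)}=\cot(\theta_i-\theta_j)\,(c_i-c_j)
\]
we obtain
\begin{equation}\label{plane}
D(R)=C\sum_{k=1}^3\frac{\cot\beta_k}{\alpha_k}\,\delta_k,\qquad
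(\delta_1,\delta_2,\delta_3)=(J_3-J_2,\ J_1-J_3,\ J_2-J_1),
\end{equation}
where $C=\alpha_1\alpha_2\alpha_3\E[r^{A-2}]/\pi\in(0,\infty)$. Note that $\delta_1+\delta_2+\delta_3=0$.

Fix $e\in\mathbb R^3$. For small $\varepsilon\ge0$ choose the angles so that
\[
\cot\beta_k=\lambda\alpha_k(1+\varepsilon e_k),\qquad k=1,2,3 .
\]
There is exactly one $\lambda=\lambda(\varepsilon)>0$ for which they have sum $\pi$, and it is continuous in $\varepsilon$. Then \eqref{plane} becomes
\[
D(R)=C\lambda(\varepsilon)\,\varepsilon\sum_ke_k\delta_k(\varepsilon),
\]
and $\delta_k(\varepsilon)$ is continuous by Lemma \ref{der}. At $\varepsilon=0$ we have $D(R)=0$, which proves (iv) for $d=3$. If some $\delta_k(0)\ne0$, the choice $e_k=-\delta_k(0)$ gives $D(R)<0$ for small $\varepsilon>0$. Hence, if $\alpha$ is monotone, then
\begin{equation}\label{crit}
J_1=J_2=J_3=0\qquad\mbox{when }\cot\beta_k=\lambda\alpha_k,\ k=1,2,3 .
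\end{equation}
We show next that \eqref{crit} is impossible if $\alpha_1\ne2$ and $\alpha_2\ne\alpha_3$.

\medskip
\noindent{\bf Step 2: two vanishing moments.}
Assume \eqref{crit} and $\alpha_1\ne2$. Substitute $x=\cot\theta$, and put $x_2=\cot\theta_2=\lambda\alpha_3$ and $x_3=\cot\theta_3=-\lambda\alpha_2$. Then
\begin{equation}\label{bal}
\alpha_2x_2+\alpha_3x_3=0 .
\end{equation}
Up to a common positive factor, $J_i=\int_{\mathbb R}c_iW\,dx$, where
\[
W(x)=|x-x_2|^{\alpha_2}|x-x_3|^{\alpha_3}(1+x^2)^{-1-A/2}.
\]
In this variable $c_1=x$, and for $j=2,3$,
\[
c_j-c_1=\frac{1+x^2}{x_j-x},\qquad c_j+x_j=\frac{1+x_j^2}{x_j-x}.
\]
These identities and \eqref{bal} give
\begin{align}
\frac{d}{dx}\left[(1+x^2)^2W\right]
&=(1+x^2)\Big[(2-\alpha_1)x-\sum_{j=2}^3\alpha_j(c_j+x_j)\Big]W\nonumber\\
&=(2-\alpha_1)x(1+x^2)W-\sum_{j=2}^3\alpha_j(1+x_j^2)(c_j-c_1)W.\label{exact}
\end{align}
Let $w(x)=W(x)-W(-x)$ for $x>0$. As $x\to\infty$ we have $W(x)\sim x^{-\alpha_1-2}$, and $\log(W(x)/W(-x))=O(x^{-3})$ by \eqref{bal}. So $w(x)=O(x^{-\alpha_1-5})$. Integrate \eqref{exact} over $[-y,y]$ and let $y\to\infty$. The boundary term $(1+y^2)^2w(y)$ tends to $0$, and the last sum contributes $0$ by \eqref{crit}. Thus $\int_0^\infty x(1+x^2)w\,dx=0$. Together with $J_1=0$ this yields
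\begin{equation}\label{mom}
\int_0^\infty x\,w(x)\,dx=\int_0^\infty x^3w(x)\,dx=0 .
\end{equation}

\noindent{\bf Step 3: one change of sign.}
Assume also $\alpha_2\ne\alpha_3$, so that $x_2\ne|x_3|$. For $x>0$ different from $x_2$ and $|x_3|$,
\[
\log\frac{W(x)}{W(-x)}=\frac{\lambda\alpha_2\alpha_3}{x}\left[L\Big(\frac{|x_3|}x\Big)-L\Big(\frac{x_2}x\Big)\right],\qquad
L(y)=\frac1y\log\left|\frac{1+y}{1-y}\right| .
\]
On $(0,1)$ the function $L(y)=2\sum_{k\ge0}y^{2k}/(2k+1)$ is strictly increasing. On $(1,\infty)$ it is strictly decreasing, and it tends to $+\infty$ at $1$. Let $p<q$ be the numbers $x_2,|x_3|$ in increasing order. Then $L(p/x)-L(q/x)$ is positive on $(0,p)$, decreases strictly from $+\infty$ to $-\infty$ on $(p,q)$, and is negative on $(q,\infty)$. So $w$ changes sign at exactly one point $x_0>0$. It follows that $\int_0^\infty x(x^2-x_0^2)w\,dx\ne0$, which contradicts \eqref{mom}.

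\medskip
\noindent{\bf Step 4: all dimensions.}
Adding independent coordinates does not change $m$. This proves (iv) for every $d\ge3$. It also shows that any three entries of a monotone vector, in any order, form a monotone triple. By Steps 1--3, a monotone $\alpha$ therefore satisfies
\[
(\alpha_k-2)(\alpha_i-\alpha_j)=0\qquad\mbox{for all distinct }i,j,k .
\]
Suppose that two entries, say $\alpha_1$ and $\alpha_2$, differ from $2$. Then $\alpha_2=\alpha_3=\cdots=\alpha_d$ and $\alpha_1=\alpha_3$, so all the entries are equal. This proves (i). \eop

\subsection{Proof of Theorem \ref{th1} (ii)}

We adapt the spectral argument of \cite{MNPP16}, replacing the Laplacian by the Bessel operator $B_a=\Delta+(a/x_1)\partial_1$, $a>0$. Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. On the space of polynomials of degree at most $k$ that are even in $x_1$, use the inner product $\langle p,q\rangle_a=\E[|Z_1|^ap(Z)q(Z)]$. The operator $x\cdot\nabla-B_a$ preserves this space. It is symmetric, because integration by parts gives
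\[
\langle p,(x\cdot\nabla-B_a)q\rangle_a=\E\left[|Z_1|^a\,\nabla p(Z)\cdot\nabla q(Z)\right].
\]
Since $B_a$ lowers the degree, its eigenvalues belong to $\{0,1,\ldots,k\}$. If $p$ is even in $x_1$ and homogeneous of degree $k$, then $x\cdot\nabla p=kp$, and hence
\begin{equation}\label{spec}
\langle p,B_ap\rangle_a\ge0 .
\end{equation}

Now let $\alpha=(a,2,\ldots,2)$ and $R\in\mathcal R$. Write $X_j=v_j\cdot Z$ with unit vectors $v_j$ and $X_1=Z_1$. Put $P(x)=\prod_{j\ge2}(v_j\cdot x)$. Then
\[
\frac{\Delta P}{P}(Z)=2\sum_{2\le i<j}\frac{\rho_{ij}}{X_iX_j},\qquad \frac{\partial_1P}{P}(Z)=\sum_{j\ge2}\frac{\rho_{1j}}{X_j},
\]
so $D(R)=2\E[|Z_1|^a(PB_aP)(Z)]$. Split $P=P_0+x_1P_1$, where $P_0$ and $P_1$ are homogeneous and even in $x_1$. We have $B_a(x_1P_1)=x_1B_{a+2}P_1+aP_1/x_1$. The terms that are odd in $x_1$ are integrable and have mean zero. Therefore, by \eqref{spec},
\[
\tfrac12D(R)=\langle P_0,B_aP_0\rangle_a+\langle P_1,B_{a+2}P_1\rangle_{a+2}+a\langle P_1,P_1\rangle_a\ge0 .
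\]
Lemma \ref{der} completes the proof. \eop

\subsection{Proof of Theorem \ref{th1} (iii)}

Let $\alpha=(a,a,a)$ and $\psi(x)={\rm sgn}(x)|x|^{a-1}$. By continuity it suffices to prove $D(R)\ge0$ for nonsingular $R$. For $\{i,j,k\}=\{1,2,3\}$ write $\rho_k=\rho_{ij}=\cos\gamma_k$ with $\gamma_k\in(0,\pi)$, and put
\[
s_k=\sin\gamma_k,\qquad G_k=\E\left[\frac{\Pi(X)}{X_iX_j}\right]=\E[\psi(X_1X_2X_3)X_k],\qquad n_k=s_kG_k .
\]
Then $D(R)=a^2\sum_k\rho_kG_k$. The $\gamma_k$ are the angles between three vectors, so $|\gamma_i-\gamma_j|\le\gamma_k$. The following lemma will also be used with the indices permuted.

\begin{lem}\label{two}
Suppose that $\rho_1\ge0$, and put $S=\sin(\gamma_2+\gamma_3)$ and $T=\sin(\gamma_3-\gamma_2)$.

(a) If $T>0$, then $n_2-n_3\ge-TG_1$.

(b) If $S>0$, then $n_2+n_3\ge S\min(G_1,0)$.
\end{lem}

\pf There are $\eta\in(0,\pi/2)$ and variables $U,V$, with $X_1,U,V$ independent and standard Gaussian, such that
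\[
X_2=\rho_3X_1+s_3(U\cos\eta+V\sin\eta),\qquad X_3=\rho_2X_1+s_2(U\cos\eta-V\sin\eta).
\]
Put $u=2s_2s_3\cos^2\eta$ and $v=2s_2s_3\sin^2\eta$. Then
\begin{equation}\label{Y}
Y:=X_2X_3=\rho_2\rho_3X_1^2+SX_1U\cos\eta+TX_1V\sin\eta+\tfrac12(uU^2-vV^2).
\end{equation}
Expressing $s_2X_2\pm s_3X_3$ through $X_1,U,V$, we find
\begin{align}
n_2+n_3&=\E\left[\psi(X_1)\psi(Y)\,(SX_1+2s_2s_3U\cos\eta)\right],\label{plus}\\
n_2-n_3+TG_1&=\E\left[\psi(X_1)\psi(Y)\,2s_2s_3V\sin\eta\right].\label{minus}
\end{align}

{\bf Case I}: $a\ge1$. Here $\psi$ is nondecreasing. Replacing $V$ by $-V$ turns $Y$ into $Y'=Y-2TX_1V\sin\eta$. If $T>0$, then
\[
2\E[\psi(X_1)\psi(Y)V]=\E\left[\psi(X_1)V\,(\psi(Y)-\psi(Y'))\right]\ge0,
\]
which gives (a). If $S>0$, replacing $U$ by $-U$ gives $\E[\psi(X_1)\psi(Y)U]\ge0$ in the same way. So $n_2+n_3\ge SG_1$, which implies (b).

{\bf Case II}: $0<a<1$. Here $\psi(y)=c_a\int_0^\infty\omega^{-a}\sin(\omega y)\,d\omega$ with $c_a>0$. The integrals over $[0,\Omega]$ are bounded by a constant times $|y|^{a-1}$, uniformly in $\Omega$. By dominated convergence, this improper integral can be exchanged with the expectations in \eqref{plus} and \eqref{minus}.

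Let $\chi(\omega)=\E[|X_1|^ae^{i\omega Y}]$. Gaussian integration by parts in $U$ and in $V$, using \eqref{Y}, gives
\[
\E[\psi(X_1)Ue^{i\omega Y}]=\frac{i\omega S\cos\eta}{1-i\omega u}\,\chi(\omega),\qquad
\E[\psi(X_1)Ve^{i\omega Y}]=\frac{i\omega T\sin\eta}{1+i\omega v}\,\chi(\omega).
\]
Therefore
\begin{align}
n_2+n_3&=c_aS\int_0^\infty\omega^{-a}\,{\rm Im}\,\frac{\chi(\omega)}{1-i\omega u}\,d\omega,\label{f1}\\
n_2-n_3+TG_1&=c_aTv\int_0^\infty\omega^{1-a}\,{\rm Re}\,\frac{\chi(\omega)}{1+i\omega v}\,d\omega.\label{f2}
\end{align}
To compute $\chi$, put
\[
p=(1-i\omega u)(1+i\omega v),\qquad q=(1-i\omega(1+\rho_1))(1+i\omega(1-\rho_1)).
\]
All powers below are continuous in $\omega$ and equal $1$ at $\omega=0$. By \eqref{Y}, $\E[e^{i\omega Y}\mid X_1]=p^{-1/2}e^{-\kappa X_1^2/2}$ for some $\kappa=\kappa(\omega)$, and ${\rm Re}\,\kappa\ge0$ because the left side is bounded. On the other hand $\E[e^{i\omega X_2X_3}]=q^{-1/2}$. Hence $1+\kappa=q/p$, and
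\[
\chi(\omega)=\E[|X_1|^a]\,p^{-1/2}(1+\kappa)^{-(1+a)/2}=\E[|X_1|^a]\,p^{a/2}q^{-(1+a)/2}.
\]
Let $\phi_u=\arctan(\omega u)$, $\phi_v=\arctan(\omega v)$ and $\tau=\arctan(\omega(1+\rho_1))-\arctan(\omega(1-\rho_1))$. These three numbers lie in $[0,\pi/2)$, since $\rho_1\ge0$. We obtain
\begin{align*}
\arg\frac{\chi(\omega)}{1-i\omega u}&=\frac{1+a}2\tau+\Big(1-\frac a2\Big)\phi_u+\frac a2\phi_v\in[0,\pi),\\
\arg\frac{\chi(\omega)}{1+i\omega v}&=\frac{1+a}2\tau-\frac a2\phi_u-\Big(1-\frac a2\Big)\phi_v\in\Big(-\frac\pi2,\frac\pi2\Big).
\end{align*}
So both integrands in \eqref{f1} and \eqref{f2} are nonnegative. This proves (a) and (b). \eop

The value of $D$ is unchanged by permutations and sign changes of the coordinates. Using continuity once more, we may assume that
\[
\rho_1>\rho_2>|\rho_3|>0 .
\]
Then $\gamma_1<\gamma_2<\pi/2$, $\gamma_2<\gamma_3<\pi-\gamma_2$ and $s_1<s_2<s_3$. In particular $S>0$ and $T>0$.

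\medskip
\noindent{\bf Step 1: $G_1\ge0$.}
Suppose that $G_1<0$. Lemma \ref{two}(a) gives $n_3<n_2$. We also have
\begin{equation}\label{n2}
n_2\le n_1+\max(n_3,0).
\end{equation}
To see this, put $T'=\sin(\gamma_2-\gamma_1)\in(0,s_3)$. If $\rho_3>0$, part (a) for the vector $(X_3,X_1,X_2)$ gives $n_1-n_2\ge-T'G_3$. If $\rho_3<0$, we use the vector $(X_3,-X_1,X_2)$. The change of sign reverses the signs of $\rho_2,\rho_3,G_2,G_3$ and replaces $\gamma_2$ by $\pi-\gamma_2$. So part (b) gives $n_1-n_2\ge T'\min(-G_3,0)$. In both cases \eqref{n2} follows.

Since $n_1<0$ and $n_3<n_2$, \eqref{n2} gives $n_2<\max(n_2,0)$. Hence
\[
n_1<0,\qquad n_3<n_2<0 .
\]
If $\rho_3>0$, all three angles are acute. Let $G_k$ be the largest of the negative numbers $G_1,G_2,G_3$. Part (b), with $k$ in the role of $1$, gives the contradiction
\[
n_i+n_j\ge\sin(\gamma_i+\gamma_j)G_k>(s_i+s_j)G_k\ge n_i+n_j .
\]
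If $\rho_3<0$, then $\pi>\gamma_1+\gamma_3\ge2\gamma_3-\gamma_2>\pi-\gamma_2$, so $0<\sin(\gamma_1+\gamma_3)<s_2$. Part (b), with $2$ in the role of $1$, gives
\[
n_1+n_3\ge\sin(\gamma_1+\gamma_3)G_2>n_2 ,
\]
which contradicts $n_1+n_3<n_3<n_2$. Thus $G_1\ge0$.

\medskip
\noindent{\bf Step 2: conclusion.}
We have $S+T=2\rho_2s_3$ and $S-T=2\rho_3s_2$. By Lemma \ref{two} and Step 1,
\[
2s_2s_3\sum_k\rho_kG_k=2s_2s_3\rho_1G_1+S(n_2+n_3)+T(n_2-n_3)\ge(2s_2s_3\rho_1-T^2)\,G_1 .
\]
Now $T\le s_1<s_2$, because $\gamma_3-\gamma_2\le\gamma_1<\pi/2$. Also $T=\rho_2s_3-\rho_3s_2\le2\rho_1s_3$. So $T^2\le2s_2s_3\rho_1$, and $D(R)\ge0$. \eop

\subsection{Proof of Theorem \ref{th2}}

For large $b$, the density proportional to $|x|^be^{-x^2/2}$ concentrates near $\pm\sqrt b$. As in the familiar passage from double-well spins to Ising spins, a coordinate with exponent $b$ then acts as a random sign. The next lemma makes this precise.

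\begin{lem}\label{ising}
Let $K$ be a real symmetric $N\times N$ matrix with zero diagonal. Let $\ell_1,\ldots,\ell_r$ be linear forms on $\mathbb R^N$, and let $Q$ be the $r\times N$ matrix with these rows. Let $\alpha^{(b)}$ consist of $N$ entries $b$ followed by $r$ entries $2$, and put
\[
R^{(b)}=\begin{pmatrix}I+K/b&Q^{\sf T}/\sqrt b\\ Q/\sqrt b&I\end{pmatrix}.
\]
As $b\to\infty$ we have $R^{(b)}\to I$ and, uniformly for $t\in[0,1]$,
\[
M_{\alpha^{(b)}}\big(R^{(b)}_t\big)\longrightarrow\Phi(t):=2^{-N}\sum_{\sigma\in\{-1,1\}^N}e^{t\sigma^{\sf T}K\sigma/2}\prod_{j=1}^r\left(1+t^2\ell_j(\sigma)^2\right).
\]
\end{lem}

\pf For large $b$, $R^{(b)}$ is a nonsingular correlation matrix. Let $(U,V)\sim N(0,R_t^{(b)})$ with $U\in\mathbb R^N$, and put $\Sigma=I+tK/b$. At the point $\sqrt b\,y$, the density of $U$ with respect to the standard Gaussian law is
\[
\Lambda_{b,t}(y)=(\det\Sigma)^{-1/2}\exp\left(\tfrac t2\,y^{\sf T}K\Sigma^{-1}y\right).
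\]
Given $U=\sqrt b\,y$, the vector $V$ is Gaussian with mean $tQ\Sigma^{-1}y$ and covariance $I-t^2Q\Sigma^{-1}Q^{\sf T}/b$. So $P_{b,t}(y)=\E[\prod_jV_j^2\mid U=\sqrt b\,y]$ is a polynomial of degree at most $2r$. Its coefficients converge, uniformly in $t$, to those of $\prod_j(1+t^2\ell_j(y)^2)$.

Let $Y$ have independent symmetric coordinates such that $bY_i^2$ is chi-square with $b+1$ degrees of freedom. Then $\sqrt b\,Y_i$ has density proportional to $|x|^be^{-x^2/2}$, and
\[
M_{\alpha^{(b)}}\big(R_t^{(b)}\big)=\E[\Lambda_{b,t}(Y)P_{b,t}(Y)].
\]
As $b\to\infty$, $Y$ converges in law to the uniform distribution on $\{-1,1\}^N$. The integrand converges to $e^{ty^{\sf T}Ky/2}\prod_j(1+t^2\ell_j(y)^2)$, uniformly for $t\in[0,1]$ and bounded $y$. For large $b$ it is at most $Ce^{C|y|^2}$, with $C$ independent of $b$ and $t$. Finally, $\E[e^{2C|Y|^2}]=(1-4C/b)^{-N(b+1)/2}$ stays bounded. The claim follows by uniform integrability. \eop

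To prove Theorem \ref{th2}, take $N=2$, $r=1$, $K_{12}=k>0$ and $\ell_1(\sigma)=e^k(\sigma_1-\sigma_2)/\sqrt2$. Then
\[
\Phi(t)=\cosh(kt)+t^2e^{(2-t)k}.
\]
For fixed $t\in(0,1)$ we have $\Phi(1)\to\infty$ and $\log\Phi(t)/\log\Phi(1)\to2-t$ as $k\to\infty$. Fix $k$ with $\Phi(1)>1/\varepsilon$ and $\Phi(t)>\Phi(1)^{2-t-\varepsilon}$. By Lemma \ref{ising}, $R^{(b)}$ has the required properties for every large even $b$. \eop

\subsection{Proof of Theorem \ref{th3}}

\noindent{\bf Step 1.} We approximate $H$ uniformly on $[\varepsilon,1]$ by functions of the form
\begin{equation}\label{sum}
\Psi(t)=t^{n}\sum_{j=1}^N\lambda_je^{-\kappa_jt},\qquad N\ge3,\quad n=2N+2,\quad \lambda_j>0 .
\end{equation}
The construction is a discretization of the Post--Widder kernel \cite{W41}. Extend $H$ continuously to $(0,\infty)$, making it constant on each side of $[\varepsilon,1]$. Put
\[
h=\frac5\varepsilon,\qquad \kappa_j=jh,\qquad \lambda_j=\frac{h\,\kappa_j^{n-1}}{(n-1)!}\,H\Big(\frac n{\kappa_j}\Big).
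\]
Then $\Psi(t)=\sum_jh\,g_t(\kappa_j)H(n/\kappa_j)$, where $g_t(x)=t^nx^{n-1}e^{-tx}/(n-1)!$ is a gamma density. Let $\xi$ have density $g_t$. Since $g_t$ is unimodal, Stirling's formula gives, uniformly for $t\le1$,
\[
\sum_{j=1}^N\left|h\,g_t(\kappa_j)-\mathbf P(\kappa_j-h<\xi\le\kappa_j)\right|\le h\int_0^\infty|g_t'|\,dx=2h\max g_t=O(n^{-1/2}).
\]
Let $\xi'$ be $\xi$ rounded up to a multiple of $h$. It follows that
\[
\Psi(t)=\E\left[H(n/\xi')\,1_{\{\xi\le Nh\}}\right]+O(n^{-1/2}).
\]
The law of $t\xi$ does not depend on $t$, and $t\xi/n\to1$ in probability as $N\to\infty$. Also $Nh/n\to5/(2\varepsilon)>1/\varepsilon$. Since $H$ is bounded and uniformly continuous, $\Psi\to H$ uniformly on $[\varepsilon,1]$.

\medskip
\noindent{\bf Step 2.} We show that each function \eqref{sum} is a uniform limit on $[0,1]$ of positive multiples of the functions $\Phi$ in Lemma \ref{ising}. Use $N+1$ signs $\sigma_0,\ldots,\sigma_N$ and the $N+1$ forms
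\[
\ell_1(\sigma)=\sum_{j=1}^N\sqrt{\lambda_j}\,\frac{\sigma_0-\sigma_j}2,\qquad
\ell_k(\sigma)=\sum_{j=1}^N\sigma_j-(N-2k)\sigma_0,\quad k\in\{0,2,3,\ldots,N\}.
\]
If exactly $\nu$ of the signs $\sigma_1,\ldots,\sigma_N$ differ from $\sigma_0$, then $\ell_k(\sigma)=2(k-\nu)\sigma_0$ for $k\ne1$. So $\prod_k\ell_k(\sigma)^2$ vanishes unless $\nu=1$. If $\sigma_j$ is the only sign that differs from $\sigma_0$, the product equals $C_N\lambda_j$, where $C_N>0$ depends only on $N$.

Define $K$ by
\[
\tfrac12\sigma^{\sf T}K\sigma=\sum_{j=1}^Nk_j\sigma_0\sigma_j,\qquad k_j=\frac12\Big(\kappa_j-\frac1{N-2}\sum_{i=1}^N\kappa_i\Big).
\]
When only $\sigma_j$ differs from $\sigma_0$, this equals $\sum_ik_i-2k_j=-\kappa_j$. Let $\Phi_\mu$ be the function in Lemma \ref{ising} for this $K$ and the forms $\mu\ell_k$. As $\mu\to\infty$, uniformly on $[0,1]$,
\[
\mu^{-n}\Phi_\mu(t)\longrightarrow2^{-N}C_N\Psi(t).
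\]
The theorem follows by choosing first $N$, then $\mu$, and then the even integer $b$ sufficiently large. \eop

\section{Remarks}

\begin{rem}
The smallest even triple that is not monotone is $(2,4,4)$, and its failure can be checked by hand. Let $\rho_{23}=\rho$ and $\rho_{12}=-\rho_{13}=s$. Wick's formula gives
\[
M_{(2,4,4)}(R)=1+8\rho^2+\tfrac83\rho^4+s^2\left(8-32\rho+32\rho^2-\tfrac{64}3\rho^3\right).
\]
For the matrix of rank two with $s^2=(1-\rho)/2$, it follows that
\[
m'(1)=\tfrac83(3\rho-1)(8\rho^3-12\rho^2+12\rho-3).
\]
This vanishes at $\rho=1/3$, which is the configuration in \eqref{crit}, and it is negative at $\rho=0.336$. Replacing $R$ by $R_t$ with $t$ close to $1$ gives a nonsingular example.
\end{rem}

\begin{rem}
Negative exponents behave differently. By \v Sid\'ak \cite{S68}, the $N(0,R_t)$ probability of a box $\prod_j[-c_j,c_j]$ is nondecreasing in $t$. For $\alpha_j\in(-1,0)$, the function $|x|^{\alpha_j}$ is a positive mixture of indicators of symmetric intervals. So $m$ is nondecreasing on $[0,1)$ in every dimension when all the exponents lie in $(-1,0)$.
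\end{rem}

\begin{rem}
Two questions are not answered here.

(1) Is $(a,\ldots,a)$ monotone when $d\ge4$, $a>0$ and $a\ne2$? This is the only case that Theorem \ref{th1} leaves undecided. The proof of part (iii) uses the fact that $X_2X_3$ is a quadratic form, and the examples in Theorems \ref{th2} and \ref{th3} use exponents of very different sizes.

(2) Is the power $2-t$ in Theorem \ref{th2} the largest possible? In particular, does $M_\alpha(R_t)\le M_\alpha(R)^2$ hold for all $R$, $t$ and positive $\alpha$? At $t=0$ this inequality is the GPI.
\end{rem}

\begin{thebibliography}{99}

\bibitem{F08} P. E. Frenkel, Pfaffians, hafnians and products of real linear functionals, Math. Res. Lett. 15 (2008), 351--358.

\bibitem{HMP22} R. Herry, D. Malicet, G. Poly, A short proof of the strong three dimensional Gaussian product inequality, arXiv:2211.07314.

\bibitem{HZZ22} Z.-C. Hu, H. Zhao, Q.-Q. Zhou, Quantitative versions of the two-dimensional Gaussian product inequalities, arXiv:2207.09921.

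\bibitem{LHS20} G. Lan, Z.-C. Hu, W. Sun, The three-dimensional Gaussian product inequality, J. Math. Anal. Appl. 485 (2020), 123858.

\bibitem{LW12} W. V. Li, A. Wei, A Gaussian inequality for expected absolute products, J. Theoret. Probab. 25 (2012), 92--99.

\bibitem{MNPP16} D. Malicet, I. Nourdin, G. Peccati, G. Poly, Squared chaotic random variables: new moment inequalities with applications, J. Funct. Anal. 270 (2016), 649--670; arXiv:1503.02154.

\bibitem{MO26} \'A. D. Mart\'inez, O. Ortega-Moreno, Aomoto interpolation and Coxeter systems, arXiv:2607.24566.

\bibitem{OG26} F. Ouimet, D. Greaves, A proof of the strong Gaussian product inequality conjecture, arXiv:2609.20234.

\bibitem{P54} R. L. Plackett, A reduction formula for normal multivariate integrals, Biometrika 41 (1954), 351--360.

\bibitem{R14} T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014), 139--145.

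\bibitem{S68} Z. \v Sid\'ak, On multivariate normal probabilities of rectangles: their dependence on correlations, Ann. Math. Statist. 39 (1968), 1425--1434.

\bibitem{W41} D. V. Widder, The Laplace Transform, Princeton University Press, 1941.

\end{thebibliography}

\end{document}
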